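# Trading Interaction Rank for Deployments in Multi-Agent RL: Tight Bounds Between Offline and Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Low interaction rank makes offline equilibrium learning tractable when the critic has the same rank as the game. A critic of smaller rank can fail offline, although even rank one suffices online. We determine what lies between these extremes. Consider $N$-agent games of interaction rank $K$ and a budget of $N^{k-1+o(1)}$ samples, which is the cost of a rank-$k$ critic. For a fixed number of actions, the number of deployments (rounds of data collection) that is necessary and sufficient to learn an $\epsilon$-coarse correlated equilibrium is

$$\Theta\Big(1+\min\Big\{\frac{K-k}{k\,\epsilon},\ \frac1{\epsilon^2}\Big\}\Big).$$

The bounds match up to constants when $K-k\ge\min\{k,\log(1/\epsilon)\}$, and up to a factor $\log(1/\epsilon)$ otherwise. The lower bound applies to every learner. The upper bound is attained by efficient decentralized algorithms, built on a dimension-free extrapolation inequality for critics whose rank is too small. Our main algorithm extends to Markov games with decoupled transitions.

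## 1 Introduction

In multi-agent reinforcement learning (MARL), putting a new policy into operation often costs far more than logging additional episodes of an existing one. Offline learning avoids this cost, but the shift between the logged and learned policies can be exponential in the number of agents $N$. Zhan et al. (2024) found a structure that removes this obstacle. If each reward is a sum of terms involving at most $K$ agents, then a critic with the same *interaction rank* (IR) $K$ learns an equilibrium from one dataset of size $N^{O(K)}$.

For large $N$, only very small ranks are affordable, so the critic will often have lower rank than the game. In the experiments of Zhan et al., a rank-one critic fails in a rank-two game. They attribute the online success of such critics to repeated refitting on fresh data. Wang et al. (2026) select among ranks using a fixed log. Neither work quantifies how much fresh data compensates for missing rank. We therefore ask:

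*If we can afford only a rank-$k$ critic in a rank-$K$ game, how many times must we collect new data?*

| Method | Critic rank | Samples (dependence on $N$) | Deployments |
|---|---|---|---|
| Offline learning (Zhan et al., 2024) | $K$ | $N^{2(K-1)}\log\lvert\mathcal R\rvert$ | $1$ |
| Hedge with sampled payoffs | $1$ | $\log N$ | $O(1/\epsilon^2)$ |
| Clairvoyant updates (Piliouras et al., 2022) | $1$ | exact payoffs | $\widetilde O(N/\epsilon)$ |
| **This work** | $k\le K/2$ | $N^{k-1}\log N$ | $\Theta(\min\{K/(k\epsilon),1/\epsilon^2\})$ |
| **This work** | $k>K/2$ | $N^{k-1}\log N$ | $\widetilde\Theta(1+(K-k)/(K\epsilon))$ |

*Table 1: Learning an $\epsilon$-equilibrium of a one-step $K$-IR game with a fixed number of actions. Here $\mathcal R$ is the reward class used by Zhan et al.*

We first show that a rank-$k$ critic stays accurate while *every* agent moves a distance of order $k/K$, however many agents there are (Section 3). We turn this into algorithms and prove that no learner with the same sample budget does better (Section 4). For $1\le k\le K/2$ and $\epsilon\le 1/K$, the result is

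$$(\text{deployments})\times(\text{critic rank})=\Theta(K/\epsilon).$$

So a critic of insufficient rank is still useful: doubling its rank halves the order of the number of deployments. A bounded number of deployments, however, requires $k\ge(1-O(\epsilon))K$. Section 5 extends the main algorithm to Markov games.

## 2 Preliminaries

**Games.** We use the contextual Markov game (MG) of Zhan et al. (2024), with finite spaces. There are $N\ge2$ agents and $H$ steps, and each episode has a public context $c\sim\rho$. Agent $i$ has a local state $s_i$ and at most $A$ actions, where $A\ge2$. Its reward at step $h$ is a random variable in $[0,1]$ with mean $r_{i,h}(c,\mathbf s,\mathbf a)$. A *one-step game* has $H=1$ and no context or states.

**Interaction rank.** A function on a product space has *degree at most $d$* if it is a sum of functions of at most $d$ coordinates. A game is *$K$-IR* if, for every fixed $(c,s_i,a_i)$, the mean reward $r_{i,h}$ has degree at most $K-1$ in the pairs $(s_j,a_j)_{j\ne i}$.

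**Equilibrium.** A local policy of agent $i$ maps $(c,h,s_i)$ to a distribution over actions. Let $\pi$ be a mixture of products of local policies, and let $V_i(\pi)$ be the expected return of agent $i$. Then $\pi$ is an *$\epsilon$-coarse correlated equilibrium* ($\epsilon$-CCE) if

$$\mathsf{Gap}_i(\pi):=\max_{\mu_i\text{ local}}V_i(\mu_i\times\pi_{-i})-V_i(\pi)\le\epsilon\qquad\text{for all }i.$$

**Deployments.** In a deployment, the learner commits to a list of joint policies and runs one episode of each. It then sees the states, actions and rewards of all agents. A learner with one deployment is an offline learner that chooses its behavior policy.

**Definition 1.** For $1\le k\le K$, let $D^\star=D^\star(K,k,A,\epsilon)$ be the least $D\ge1$ with the following property. For each $N$, some learner with $D$ deployments and at most $N^{k-1+o(1)}$ episodes returns an $\epsilon$-CCE with probability at least $2/3$ in every $N$-agent, $K$-IR one-step game with at most $A$ actions per agent. The $o(1)$ refers to $N\to\infty$ with the other parameters fixed.

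This definition restricts only the sample budget, so the learner need not use a critic. Throughout, $\lesssim$ and $\asymp$ hide absolute constants, and $\epsilon\in(0,1/2]$.

## 3 Interaction Rank Determines How Far a Critic Extrapolates

Let $f$ be a function on a finite product space $\prod_{j=1}^W\mathcal Y_j$, and let $\nu=\prod_j\nu_j$ be a training distribution. The *rank-$k$ critic* $f^{<k}$ is the least-squares approximation of $f$ under $\nu$ by a function of degree at most $k-1$.

For a product distribution $\pi\ll\nu$, put $L_j=\pi_j/\nu_j$ and $\chi^2(\pi_j,\nu_j)=\mathbb E_\nu(L_j-1)^2$. Let $\mathsf e_l$ be the elementary symmetric polynomial of degree $l$, and define

$$c_l(\pi):=\mathbb E_\nu\big[f\cdot\mathsf e_l(L_1-1,\dots,L_W-1)\big].$$

The products $\prod_{j\in S}(L_j-1)$ are mutually orthogonal, and each is orthogonal to all functions of degree below $|S|$. Hence

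$$\mathbb E_\pi f^{<k}=\sum_{l<k}c_l(\pi).\tag{1}$$

If every $\chi^2(\pi_j,\nu_j)\le\beta^2$ and every $|\lambda_l|\le2$, orthogonality also gives

$$\mathbb E_\nu\Big(\sum_{l<k}\lambda_l\,\mathsf e_l(L-1)\Big)^2\le4\sum_{l<k}\frac{(W\beta^2)^l}{l!}\le4e\max\{1,W\beta^2\}^{k-1}.\tag{2}$$

So the critic's prediction can be estimated from order $W^{k-1}$ samples. The next theorem controls its bias.

**Theorem 1.** *Let $|f|\le1$ have degree at most $d$, and let $1\le k\le d+1$.*

*(a) If $\chi^2(\pi_j,\nu_j)\le\beta^2$ for all $j$ and $ed\beta\le k/2$, then*

$$\big|\mathbb E_\pi[f-f^{<k}]\big|\le2\,(ed\beta/k)^k.$$

*(b) Let $\xi\in(0,1)$ and suppose $\kappa:=\big(5(d+1-k)+2\log(1/\xi)\big)/k\le1/2$. There are explicit $\lambda_0,\dots,\lambda_{k-1}\in[-2,2]$, depending only on $(d,k,\xi)$, with the following property. For every product $\mu\ll\nu$, the product $\pi$ with $\pi_j=(1-\kappa)\mu_j+\kappa\nu_j$ satisfies*

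$$\Big|\mathbb E_\pi f-\sum_{l<k}\lambda_lc_l(\mu)\Big|\le\xi.$$

Neither bound depends on $W$ or on the sizes of the spaces, although $\pi$ and $\nu$ may be almost mutually singular. Part (a) gives each agent a trust region of radius about $k/d$. Part (b) says that for $k$ close to $d$, a reweighted critic is valid at every policy that retains a small share of the behavior policy. Theorem 1 of Zhan et al. (2024) transfers the estimation error of a correctly specified critic. The bounds here concern the approximation error of a misspecified one.

**Relation to polynomial approximation.** Equation (1) is a Taylor expansion in the policy, so no smoothness in the actions is needed. For the uniform distribution on the Boolean cube, part (a) follows from the bound $d^l/l!$ on homogeneous parts proved by Iyer et al. (2021). Our proof for general $\chi^2$ shifts uses analytic discs, as in the theory of extremal functions of convex bodies (Baran, 1992). Part (b) uses the decay of incomplete polynomials discovered by Lorentz (1977). Appendix A proves both parts directly.

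## 4 The Trade-off in One-Step Games

**Policies and critics.** For logits $\theta=(\theta_{i,a})$, let $\pi_{\theta,i}(a)\propto e^{\theta_{i,a}}$. Under $\tilde\pi_\theta$, each agent independently *explores* with probability $\eta$ by playing uniformly, and otherwise follows $\pi_{\theta,i}$. Let $U(\theta)_{i,a}$ be the expected reward of action $a$ against $\tilde\pi_{\theta,-i}$.

We estimate $U(\theta)$ from episodes of another policy $\tilde\pi_\vartheta$. Set $L_j=1$ if agent $j$ explored, and $L_j=\pi_{\theta,j}(a_j)/\pi_{\vartheta,j}(a_j)$ otherwise. On the episodes where agent $i$ explored and drew $a$, compute

$$Z=(\text{reward of agent }i)\cdot\sum_{l<k}\mathsf e_l\big((L_j-1)_{j\ne i}\big).\tag{3}$$

The *rank-$k$ estimate* is the median-of-means of these values, clipped to $[0,1]$. Each $Z$ takes $O(Nk)$ operations by dynamic programming. These weights are those of the pseudoinverse estimator (Swaminathan et al., 2017) and its higher-order form (Cortez-Rodriguez et al., 2023).

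**Algorithm: Pipelined Actor-Critic.** The learner keeps a guess of an entire run of Hedge. Each deployment collects data along this guess, and the run is then recomputed. Early iterates are frozen once their payoff estimates are accurate.

> **Algorithm 1 (`P-AC`).** Input: rank $k$, step size $\eta$, radius $R$, batch size $m$.
>
> Let $T=\lceil\eta^{-2}\log A\rceil$, $D=\lceil32\eta T/R+\log_2(1/\eta)\rceil$ and $E^n_t=2^{k(32\eta t/R-n)}$.
>
> 1. Set $\theta^0_t=g^0_t=0$ for $0\le t<T$.
> 2. For $n=1,\dots,D$:
>    - **Deployment.** For each $t$, collect a batch of $m$ episodes of $\tilde\pi_{\theta^{n-1}_t}$.
>    - For $t=0,\dots,T-1$:
>      - **Actor update.** Set $\theta^n_t=\eta\sum_{s<t}g^n_s$.
>      - **Critic update.** If $E^{n-1}_t\le\eta$, call $t$ *frozen* and set $g^n_t=g^{n-1}_t$. Otherwise let $g^n_t$ be the rank-$k$ estimate of $U(\theta^n_t)$ from batch $t$.
> 3. Return the uniform mixture of the policies $\tilde\pi_{\theta^D_t}$.

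Each agent updates its own logits from its own rewards. For $k\ge2$ it also needs the scalars $L_j$ of the other agents. For $k=1$ no communication is needed.

**Theoretical analysis.** Our main result is the following.

**Theorem 2.** *Let $1\le k\le K$ and $\iota=\min\{k,\log(1/\epsilon)\}$. Then*

$$1+\min\Big\{\frac{K-k}{k\epsilon},\frac1{\epsilon^2}\Big\}\ \lesssim\ D^\star\ \lesssim\ 1+\log A\cdot\min\Big\{\frac{K-k+\iota}{k\epsilon},\frac1{\epsilon^2}\Big\}.$$

*For $k=K$ we have $D^\star=1$. Moreover, there is an absolute constant $C_0$ such that, whenever $\min\{K/k,1/\epsilon\}\ge C_0(\log\log4A)^3$,*

$$D^\star\asymp\log A\cdot\min\Big\{\frac K{k\epsilon},\frac1{\epsilon^2}\Big\}.$$

*The upper bounds are attained with $O_{K,A,\epsilon}(N^{k-1}\log N)$ episodes, in time polynomial in $N$ and the number of episodes.*

For example, binary-action polymatrix games ($K=2$) need one deployment with $O_\epsilon(N\log N)$ episodes, and $\Theta(1/\epsilon)$ deployments with $N^{o(1)}$ episodes. By monotonicity, the theorem also covers real exponents. For fixed $A$ and $0\le\alpha\le\min\{K/2,K-2\}$, a budget of $N^{\alpha+o(1)}$ requires $\Theta(\min\{K/((1+\alpha)\epsilon),\epsilon^{-2}\})$ deployments.

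**Proof highlights.** With $\eta\asymp\epsilon$, Hedge needs a total time $\eta T\asymp(\log A)/\epsilon$. Theorem 1(a) gives a trust radius $R\asymp k/K$. We show that $E^n_t$ bounds the critic error until it drops below $\eta$. Thus each deployment extends the accurate part of the run by time $R/32$. Because all unfrozen iterates are refined at once, reaching accuracy $\epsilon$ costs only an additive $\log(1/\epsilon)$ deployments. For $k$ close to $K$ we instead use Theorem 1(b), mixing a fast and a slow copy of Hedge (Appendix B).

For the lower bound, we hide a sequence of random directions in the joint action space. Each becomes visible only once play is correlated with the previous one. This gate vanishes to order $k$, so $N^{k-1+o(1)}$ samples reveal only one direction per deployment.

The difficulty is to select the next direction with a bounded polynomial of degree below $K$. We use a binary search whose tests become cheaper towards the root. This fits order $m^2$ directions into one block of agents at degree $O(km)$, and it forces a gap of order $1/m$. Chaining order $1/(m\epsilon)$ blocks with $m\asymp K/k$ gives the bound (Appendix C).

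## 5 Pipelined Actor-Critic in Markov Games with Decoupled Transitions

**Decoupled transitions.** Following Zhan et al. (2024), we assume that initial local states are fixed and that the next local states are drawn independently, with $s_i'\sim P_{i,h}(\cdot\mid c,s_i,a_i)$. The kernels are unknown. A *decision point* of agent $i$ is a triple $x=(c,h,s)$ that some local policy reaches.

**Assumption 1 (single-agent coverage).** Each agent has a local behavior policy $\nu_i$ that visits every pair $(x,a)$ of a decision point and an action with probability at least $1/C$.

### 5.1 Algorithmic Framework

We run Algorithm 1 with logits $\theta=(\theta_{i,x,a})$ and a softmax policy at each decision point.

**Exploration.** Under $\tilde\pi_\theta$, each agent independently draws a switching time $\sigma_i$. It equals $0$ with probability $1-\eta$ and is otherwise uniform on $\{1,\dots,H\}$. The agent follows $\nu_i$ through step $\sigma_i$ and $\pi_{\theta,i}$ afterwards.

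**Critic update.** For $x=(c,h,s)$, let $\mathcal V_{i,x,a}$ be the event that $\sigma_i=h$ and agent $i$ visits $(x,a)$. Its probability is at least $\eta/(HC)$ and does not depend on $\theta$. Let $Y$ be the sum of agent $i$'s rewards from step $h$ onwards, divided by $H$, and set

$$U(\theta)_{i,x,a}=\mathbb E_{\tilde\pi_\theta}[Y\mid\mathcal V_{i,x,a}].$$

On the episodes of $\tilde\pi_\vartheta$ that lie in $\mathcal V_{i,x,a}$, replace (3) by

$$Z=Y L_i\sum_{l<k}\mathsf e_l\big((L_j-1)_{j\ne i}\big),\qquad L_j=\prod_{h'>\sigma_j}\frac{\pi_{\theta,j}(a_{j,h'}\mid x_{j,h'})}{\pi_{\vartheta,j}(a_{j,h'}\mid x_{j,h'})}.\tag{4}$$

For a one-step game with uniform $\nu_i$, we have $C=A$, and this is the procedure of Section 4.

### 5.2 Theoretical Analysis

**Theorem 3.** *Consider a $K$-IR MG with decoupled transitions that satisfies Assumption 1, and let $1\le k\le K$. Set*

$$\eta=\frac{\epsilon}{5H^2},\qquad R=\frac{k}{16K\sqrt H}.$$

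*If $\eta\le R/16$, run `P-AC`. Otherwise run Hedge for $T$ steps, with one on-policy deployment per step. For a suitable batch size, the output is an $\epsilon$-CCE with probability at least $1-\delta$. The numbers of deployments and episodes satisfy*

$$D\lesssim\log A\cdot\min\Big\{\frac{KH^{5/2}}{k\epsilon},\frac{H^4}{\epsilon^2}\Big\},\qquad M\le16^kN^{k-1}\log(N/\delta)\,\mathrm{poly}(C,H,1/\epsilon).$$

A one-step game can be padded with zero rewards to any horizon. So for fixed $H$ and $A$ and for $k\le K/2$, Theorem 2 shows that the dependence of $D$ on $K$, $k$ and $\epsilon$ is optimal.

**Comparison with existing works.** Deployment efficiency was studied for a single agent by Matsushima et al. (2021) and Huang et al. (2022), and for two-player zero-sum games by Qiao and Wang (2024). Shifts caused by many agents moving together do not arise there. The fast rates of Daskalakis et al. (2021) and Piliouras et al. (2022) take $\widetilde O(N/\epsilon)$ rounds with exact payoffs. Already at $k=1$, our bound replaces $N$ by $K$ and uses only sampled rewards.

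The closest algorithm is that of Xiong and Singh (2026), who collect data for a sequence of predicted policies to save communication rounds in potential games. Refining a whole trajectory at once is the idea of waveform relaxation (Lelarasmee et al., 1982). Our lower bound builds on hidden directions (Nemirovski, 1994), zero chains (Carmon et al., 2020) and round-by-round information bounds (Simchowitz et al., 2018). To our knowledge, no earlier upper or lower bound relates deployments to interaction rank.

## 6 Conclusions

We characterized how critic rank and data collection substitute for each other in games of low interaction rank. Several questions remain.

- The bounds can differ by a factor $\log(1/\epsilon)$ when $0<K-k<\iota$.
- We do not determine the answer for sample exponents strictly between $K-2$ and $K-1$.
- The lower bound is asymptotic in $N$.
- Theorem 3 is tabular, whereas Zhan et al. (2024) allow general function classes. We have not optimized its dependence on $H$ or the polynomial factors in its sample size.

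## A Proofs in Section 3

For a product $\pi\ll\nu$, define

$$G_\pi(z)=\mathbb E_\nu\Big[f\prod_j\big(1+z(L_j-1)\big)\Big]=\sum_{l\le d}c_l(\pi)z^l.$$

For $z\in[0,1]$, this is the mean of $f$ under $\prod_j((1-z)\nu_j+z\pi_j)$.

### A.1 Proof of Theorem 1(a)

We may assume $d\beta>0$. We claim that

$$|G_\pi(z)|\le e^{d\beta|z|}\qquad\text{for all }z\in\mathbb C.\tag{5}$$

Fix $z\ne0$ and put $\omega=e^{\beta|z|}>1$. For a coordinate $j$ and a scalar $s>0$, define vectors on $\mathcal Y_j$ by

$$u=s\sqrt{\nu_j}\,\big(1+z(L_j-1)\big),\qquad v=\sqrt{\nu_j}/s.$$

In the Hermitian inner product, $\langle u,v\rangle=1$. Also

$$2\|u\|\|v\|=2\sqrt{1+|z|^2\chi^2(\pi_j,\nu_j)}\le2\cosh(\beta|z|)=\omega+\omega^{-1}.$$

As $s$ varies, $\|u\|^2/\omega+\omega\|v\|^2$ takes every value in $[2\|u\|\|v\|,\infty)$. Choose $s$ so that it equals $\omega+\omega^{-1}$.

Define $\alpha,\alpha'$ by $\alpha+\omega\alpha'=u$ and $\alpha+\omega^{-1}\alpha'=v$. Then

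$$(\omega-\omega^{-1})^2\langle\alpha',\alpha\rangle=\langle u-v,\ \omega v-u/\omega\rangle=\omega+\omega^{-1}-\|u\|^2/\omega-\omega\|v\|^2=0.$$

It follows that $\|\alpha\|^2+\|\alpha'\|^2=\langle u,v\rangle=1$. Now put

$$p_j(y;\zeta)=(\alpha_y+\zeta\alpha'_y)\big(\overline{\alpha_y}+\zeta^{-1}\overline{\alpha'_y}\big).$$

This vector sums to one for every $\zeta\ne0$. It is a probability vector when $|\zeta|=1$. At $\zeta=\omega$ it equals $\nu_j(1+z(L_j-1))$.

Let $\Gamma(\zeta)=\sum_{\mathbf y}f(\mathbf y)\prod_jp_j(y_j;\zeta)$. Since $f$ has degree at most $d$ and each $p_j$ sums to one, $\Gamma$ is a Laurent polynomial with exponents in $[-d,d]$. It is bounded by one on the unit circle. The maximum principle for $\zeta^{-d}\Gamma(\zeta)$ on $|\zeta|\ge1$ gives $|G_\pi(z)|=|\Gamma(\omega)|\le\omega^d$, which is (5).

Cauchy's estimate on $|z|=l/(d\beta)$ gives $|c_l(\pi)|\le(ed\beta/l)^l$. By (1), the error is at most

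$$\sum_{l\ge k}(ed\beta/k)^l\le2(ed\beta/k)^k.\qquad\blacksquare$$

### A.2 Proof of Theorem 1(b)

Put $q=d+1-k$, $s=\kappa k$ and $z_*=1-\kappa$, so that $\mathbb E_\pi f=G_\mu(z_*)$. If $q=0$, take $\lambda_l=z_*^l$.

Otherwise write $G_\mu(z)=P(z)+z^kQ(z)$, where $P(z)=\sum_{l<k}c_l(\mu)z^l$ and $\deg Q<q$. Interpolate $Q$ at the nodes $z_p=1-p/k\in(0,1]$, $0\le p<q$, with Lagrange basis $\ell_p$. With $\omega_p=(z_*/z_p)^k\ell_p(z_*)$, we get

$$G_\mu(z_*)=P(z_*)-\sum_p\omega_pP(z_p)+\sum_p\omega_pG_\mu(z_p).$$

Take $\lambda_l=z_*^l-\sum_p\omega_pz_p^l$. Since $|G_\mu(z_p)|\le1$, both claims follow once we show $\sum_p|\omega_p|\le\xi$.

We have $q\le s\le k/2$. Hence $(z_*/z_p)^k\le(1-(s-q)/k)^k\le e^{q-s}$, and

$$\sum_p|\ell_p(z_*)|\le\sum_p\frac{s^{q-1}}{p!\,(q-1-p)!}=\frac{(2s)^{q-1}}{(q-1)!}\le4^qe^{s/2}.$$

Therefore $\sum_p|\omega_p|\le(4e)^qe^{-s/2}\le\xi$, because $s=5q+2\log(1/\xi)$. $\blacksquare$

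## B Proofs of the Upper Bounds

We use two standard facts.

- **Hedge.** With step size $\eta$ and any gains in $[0,1]^A$, the average regret over $T$ steps is at most $\log A/(\eta T)+\eta/8$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).
- **Median-of-means.** From $O((1+v/\xi^2)\log(2/\delta))$ i.i.d. samples of variance at most $v$, it estimates the mean within $\xi$ with probability at least $1-\delta$ (Lugosi and Mendelson, 2019).

All norms in this appendix are maximum norms over all agents and coordinates.

### B.1 Proof of Theorem 3

Set $\xi=4^{-k}\eta$.

**Lemma 1.** *Fix $\theta,\vartheta$ and let $\Delta=\|\theta-\vartheta\|$. Then $\|U(\theta)-U(\vartheta)\|\le k\Delta/R$. Moreover, let $g$ be the rank-$k$ estimate of $U(\theta)$ from*

$$m=O\big(HC\eta^{-1}\xi^{-2}N^{k-1}\log(NHC/\delta')\big)$$

*episodes of $\tilde\pi_\vartheta$. With probability at least $1-\delta'$,*

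$$\|g-U(\theta)\|\le\min\{1,(\Delta/R)^k\}+\xi.\tag{6}$$

*Proof.* Fix $(i,x,a)$ and condition on $\mathcal V_{i,x,a}$. Let $y_j$ consist of the switching time, states and actions of agent $j$. By decoupling, the $y_j$ are independent. The likelihood ratio of $y_j$ between $\theta$ and $\vartheta$ is $L_j$.

At one decision point, let $\Phi(u)=\log\mathbb E_{a\sim\pi_\vartheta}e^{u(\theta_a-\vartheta_a)}$, so that $\Phi''\le\Delta^2$. The one-step likelihood ratio has second moment $\exp(\Phi(2)-2\Phi(1)+\Phi(0))\le e^{\Delta^2}$. Conditioning step by step gives

$$\mathbb E(L_j-1)^2\le e^{H\Delta^2}-1\le2H\Delta^2\qquad\text{when }H\Delta^2\le1.$$

The function $\mathbb E[Y\mid y_1,\dots,y_N]$ takes values in $[0,1]$ and has degree at most $K$. For small $\Delta$, Theorem 1(a) with rank one bounds the change in $U_{i,x,a}$ by $2eK\sqrt{2H}\,\Delta\le k\Delta/R$. Subdividing the segment from $\vartheta$ to $\theta$ extends this to every $\Delta$.

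If $\Delta>R$, then (6) holds by clipping. Suppose $\Delta\le R$. Let $f(y_{-i})$ be the mean of $Y$ when $y_i$ is drawn from its conditional law under $\theta$. By (1) and (4), $\mathbb EZ$ is the prediction of the rank-$k$ critic of $f$. Since $eK\sqrt{2H}\Delta/k\le\Delta/(4R)$, Theorem 1(a) bounds the bias by $(\Delta/R)^k$.

By (2) and independence, $\mathbb EZ^2\lesssim N^{k-1}$. By a Chernoff bound, at least $m\eta/(2HC)$ episodes lie in $\mathcal V_{i,x,a}$, except with probability $\delta'/(2NHC)$. Apply the median-of-means bound, and take a union bound over the at most $NHC$ coordinates. $\blacksquare$

In Algorithm 1, $\theta^n_t$ depends only on earlier deployments and on the batches $s<t$ of deployment $n$. Given these, batch $t$ consists of fresh episodes of $\tilde\pi_{\theta^{n-1}_t}$. Take $\delta'=\delta/(DT)$. Then all estimates satisfy (6) with probability at least $1-\delta$, and we work on this event.

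**Lemma 2.** *If $\eta\le R/16$, then for all $n$ and $t$,*

$$\mathrm{err}^n_t:=\|g^n_t-U(\theta^n_t)\|\le\max\{E^n_t,\eta\}.$$

*Proof.* We induct on $n$. The case $n=0$ holds because $E^0_t\ge1$.

In deployment $n$, write $E_t=E^{n-1}_t$ and $\Delta_t=\|\theta^n_t-\theta^{n-1}_t\|$. The frozen indices form an initial segment. Their logits and gains do not change, so their errors remain at most $\eta$. At the first unfrozen index, $\Delta_t=0$.

For unfrozen $t$ we have $\mathrm{err}^{n-1}_t\le E_t$ and $\xi\le4^{-k}E_t$. By Lemma 1,

$$\|g^n_t-g^{n-1}_t\|\le\mathrm{err}^n_t+\frac{k\Delta_t}R+\mathrm{err}^{n-1}_t\le\frac{2k\Delta_t}R+2E_t.$$

If $\Delta_t\le RE_t/(8k)$, this gives

$$\Delta_{t+1}\le\Delta_t+\eta\|g^n_t-g^{n-1}_t\|\le\frac{RE_t}{8k}\Big(1+\frac{18k\eta}R\Big)\le\frac{RE_{t+1}}{8k}.$$

So $\Delta_t\le RE_t/(8k)$ for all unfrozen $t$. Also $\Delta_{t+1}\le\Delta_t+\eta$, because gains lie in $[0,1]$.

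We now check that $\min\{1,(\Delta_t/R)^k\}\le4^{-k}E_t$ in three cases.

- If $E_t\le1$, then $(\Delta_t/R)^k\le(E_t/8)^k\le4^{-k}E_t$.
- If $1<E_t\le4^k$, let $t_1$ be the first unfrozen index with $E_{t_1}>1$. Then $\Delta_{t_1}\le R/8+\eta$. Since $E_t/E_{t_1}<4^k$, we have $\eta(t-t_1)<R/16$. Hence $\Delta_t\le R/4$, which suffices.
- If $E_t>4^k$, the inequality is immediate.

By (6), $\mathrm{err}^n_t\le2\cdot4^{-k}E_t\le2^{-k}E_t=E^n_t$. $\blacksquare$

**Putting the pieces together.** The choice of $D$ gives $E^D_t\le\eta$ for all $t<T$. The final iterates therefore satisfy

$$\theta_t=\eta\sum_{s<t}g_s,\qquad\|g_t-U(\theta_t)\|\le\eta.$$

When $\eta>R/16$, the same holds after $T$ on-policy deployments, by Lemma 1 with $\Delta=0$.

By the Hedge bound, the average regret with respect to $U(\theta_t)$ is at most $4\eta$ at every decision point. Against $\tilde\pi_{\theta_t,-i}$, agent $i$ faces an MDP with kernel $P_i$, and $HU(\theta_t)_i$ is the $Q$-function of $\pi_{\theta_t,i}$ in this MDP. The performance difference identity (Kakade and Langford, 2002) gives

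$$V_i(\mu_i\times\tilde\pi_{\theta_t,-i})-V_i(\pi_{\theta_t,i}\times\tilde\pi_{\theta_t,-i})=H\sum_{h=1}^H\mathbb E_{x_h\sim\mu_i}\big\langle U(\theta_t)_{i,x_h},\ \mu_i(x_h)-\pi_{\theta_t,i}(x_h)\big\rangle.$$

The law of $x_h$ under $\mu_i$ does not depend on $t$. So the average of the right side over $t$ is at most $4\eta H^2$. The agent's own exploration costs at most $\eta H$, and the gap is at most $5\eta H^2=\epsilon$.

In both regimes, $D\lesssim\eta^{-1}\log A\cdot\min\{R^{-1},\eta^{-1}\}$. The sample bound follows from $M\le DTm$, since Assumption 1 allows us to take $A\le\max\{2,C\}$. $\blacksquare$

### B.2 Proof of the Upper Bound in Theorem 2

Theorem 3 with $H=1$ gives

$$D^\star\lesssim\log A\cdot\min\{K/(k\epsilon),\ \epsilon^{-2}\}.\tag{7}$$

It remains to treat $k=K$ and to prove

$$D^\star\lesssim1+\log A\cdot\frac{K-k+\log(1/\epsilon)}{k\epsilon}.\tag{8}$$

**The case $k=K$.** Deploy the uniform policy once and run Hedge, using a fresh portion of the data at each step. The prediction (1) for $f=r_i(a,\cdot)$ is exact at every product policy. By (2), its one-sample estimate has second moment $O((NA)^{K-1})$. Median-of-means then gives all gains to accuracy $\epsilon/4$ within the sample budget.

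**Proof of (8).** Let $\eta=\epsilon/10$ and $\kappa=(5(K-k)+2\log(1/\eta))/k$. If $\kappa>1/2$, then $K\lesssim K-k+\log(1/\epsilon)$, and (7) implies (8). So assume $\kappa\le1/2$.

Use $D=\lceil\kappa\log A/\eta\rceil$ epochs of $B=\lceil\eta^{-2}\log A\rceil$ steps each. Let $\Sigma_t=\sum_{s<t}g_s$ be the cumulative estimated gains, with $g_s\in[0,1]$. Each agent sets

$$\mu^t=\mathrm{softmax}(\eta\Sigma_t),\qquad\nu^t=(1-\eta)\,\mathrm{softmax}\Big(\frac{\Sigma_t}{2B}\Big)+\eta\,\mathrm{Unif},\qquad\pi^t=(1-2\kappa)\mu^t+2\kappa\nu^t.$$

At the first step $t_0$ of an epoch, deploy $\nu^{t_0}$ and split the data into $B$ portions, one per step.

During the epoch, each slow logit increases by at most $1/2$. Hence $\nu^t_j\ge\nu^{t_0}_j/2$ and $\pi^t_j\ge\kappa\nu^{t_0}_j$ for every agent $j$. So $\pi^t_j=(1-\kappa)\mu'_j+\kappa\nu^{t_0}_j$ for a distribution $\mu'_j$, and $\chi^2(\mu'_j,\nu^{t_0}_j)\le A/\eta$.

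Apply Theorem 1(b) to $f=r_i(a,\cdot)$ with $d=K-1$ and $\xi=\eta$. On the episodes with $a_i=a$, multiply the reward by $\sum_{l<k}\lambda_l\mathsf e_l((\mu'_j/\nu_j^{t_0}-1)_{j\ne i})$. This estimates the payoff of $a$ against $\pi^t_{-i}$ with bias at most $\eta$. By (2), its second moment is $O((NA/\eta)^{k-1})$. The event $a_i=a$ has probability at least $\eta/A$. Therefore

$$(NA/\eta)^{k-1}\log N\cdot\mathrm{poly}(A,1/\epsilon)$$

episodes make all clipped median-of-means estimates $g_t$ accurate to $2\eta$, with probability at least $2/3$.

With respect to the gains $g_t$, the average regret of $\mu^t$ is at most $2\eta$. That of $\nu^t$ is at most $2(\log A)/D+2\eta$. Regret is linear in the agent's own policy, so the average regret of $\pi^t$ is at most

$$2\eta+4\kappa(\log A)/D\le6\eta.$$

Estimation error adds at most $4\eta$. The uniform mixture of the product policies $\pi^t$ is therefore an $\epsilon$-CCE. $\blacksquare$

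## C Proof of the Lower Bound in Theorem 2

### C.1 From Polynomial Chains to Hard Games

Fix an integer $1\le I\le\log_2A$. A *chain* consists of keys $j=1,\dots,J$. Key $j$ has a block $\mathrm{blk}(j)\in\{1,\dots,B\}$, a bit $\mathrm{bit}(j)\in\{1,\dots,I\}$, a target $y_j\in(0,1]$, and a polynomial $w_j$ on $[-1,1]^J$ of degree at most $K-1$. Write

$$\bar w^t_j(x)=\mathbf 1\{j\le t\}\,w_j(x_1,\dots,x_t,0,\dots,0).$$

We require four properties, for some $\Lambda>0$.

- **(C1) Boundedness.** In every block, $\sum_j|w_j(x)|\le1$.
- **(C2) Flatness.** For all $j$ and $t\ge1$, $|w_j(x)-\bar w^t_j(x)|=O(\max_{l\ge t}|x_l|^k)$.
- **(C3) Feasibility.** For each set $\mathcal J$ of all keys with a given block and bit, some $\phi:\{\pm1\}^{\mathcal J}\to[-1,1]$ satisfies $\mathbb E[\phi(v)v_j]=y_j$ for all $j\in\mathcal J$, where $v$ is uniform.
- **(C4) Incentive.** If $x_J=0$, then $\sum_jw_j(x)(y_j-x_j)\ge\Lambda$.

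In this subsection, implied constants may depend on the chain but not on $N$.

**Lemma 3.** *If a chain has $\Lambda>4B\epsilon$, then $D^\star\ge J$.*

*Proof.* **The game.** Give each block $n=\lfloor N/B\rfloor$ agents, and give leftover agents constant rewards. Actions lie in $\{\pm1\}^I$. For each key $j$ and each agent $i$ in its block, draw an independent uniform sign $v_{j,i}$. For agent $i$ in block $b$, define

$$x_j(\mathbf a)=\frac1n\sum_{i'\in\mathrm{blk}(j)}v_{j,i'}\,a_{i',\mathrm{bit}(j)},\qquad r_i(\mathbf a)=\frac12+\frac14\sum_{j:\,\mathrm{blk}(j)=b}v_{j,i}\,a_{i,\mathrm{bit}(j)}\,w_j(x(\mathbf a)).$$

Rewards are independent Bernoulli variables with these means, which lie in $[1/4,3/4]$ by (C1). Each $x_j$ has degree one, so the game is $K$-IR.

**The last key stays hidden.** Consider a learner with $J-1$ deployments and $M\le N^{k-1+o(1)}$ episodes. Call the joint actions of deployment $t$ the *queries of round $t$*. Let round $J$ have a single query, drawn from the output $\hat\pi$. Put

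$$\delta_t=(2k)^{t-J-1},\qquad\tau_t^2=N^{\delta_t-1}.$$

A query of round $t$ is *bad* if $|x_l|>\tau_t$ for some $l\ge t$. Let $\mathcal B_t$ be the event that round $t$ contains a bad query.

We compare three joint laws of the signs and the interaction:

- $P$ uses the true rewards;
- $Q$ uses $\bar w^t$ in place of $w$ in round $t$;
- $P'$ uses $\bar w^t$ on the bad queries of round $t$, and the true rewards on the other queries.

The laws $P$ and $P'$ agree until a bad query is made. Hence $P(\bigcup_t\mathcal B_t)\le\sum_tP'(\mathcal B_t)$.

Under $Q$, the queries of round $t$ are independent of the signs of all keys $l\ge t$. Hoeffding's inequality gives

$$Q(\mathcal B_t)\le2J(M+1)e^{-n\tau_t^2/2}=\exp(-\Omega(N^{\delta_t})).$$

Before round $t$, the reward means under $P'$ and $Q$ differ by $O(\tau_{t-1}^k)$, by (C2). Restrict both laws to the interaction up to the choice of the round-$t$ queries. Their KL divergence $\mathrm{KL}_t$ is zero for $t=1$. For $t>1$, the chain rule gives

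$$\mathrm{KL}_t=O(MN\tau_{t-1}^{2k})\le N^{k\delta_{t-1}+o(1)}=N^{\delta_t/2+o(1)}.$$

By data processing,

$$P'(\mathcal B_t)\le\frac{\mathrm{KL}_t+\log2}{\log(1/Q(\mathcal B_t))}\to0.$$

So $P(\mathcal B_J)\to0$. Since $\tau_J\to0$ and $|x_J|\le1$, it follows that $\mathbb E_{\mathbf a\sim\hat\pi}|x_J(\mathbf a)|\to0$ in probability.

**A profitable deviation.** Let agent $i$ deviate by drawing its bits independently. Each bit has mean $\phi((v_{j,i})_{j\in\mathcal J})$, where $\mathcal J$ and $\phi$ are given by (C3) for that block and bit. By the law of large numbers, $n^{-1}\sum_iv_{j,i}\,\phi((v_{j',i})_{j'\in\mathcal J})\to y_j$ in probability.

A unilateral deviation changes $x$ by $O(1/n)$. Average the gains within each block and sum over blocks. This gives

$$B\max_i\mathsf{Gap}_i(\hat\pi)\ge\frac14\,\mathbb E_{\hat\pi}\sum_jw_j(x)(y_j-x_j)-o_P(1)\ge\frac\Lambda4-O(\mathbb E_{\hat\pi}|x_J|)-o_P(1).$$

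The last step uses (C4) and the Lipschitz continuity of polynomials on $[-1,1]^J$. Since $\Lambda>4B\epsilon$, the learner fails with probability tending to one, on average over the signs. Hence it does so for some choice of signs. $\blacksquare$

### C.2 A Chain for Large Critic Rank

**Lemma 4.** *For $k<K$, we have $D^\star\ge(K-k)/(96K\epsilon)$.*

*Proof.* Use one key per block, with $I=1$, $y_j=1$ and $\phi(v)=v$. Put $d=K-1$ and $x_0=1$.

Suppose first that $d=k$ is odd. Take $w_j=(x_{j-1}^k-x_j^k)/2$. Properties (C1)–(C3) are immediate. Since $u^k$ is increasing, when $x_J=0$ we have

$$\sum_jw_j(x)(1-x_j)\ge\frac12\sum_j\int_{x_j}^{x_{j-1}}(1-u)ku^{k-1}\,du=\frac12\int_0^1(1-u)ku^{k-1}\,du=\frac1{2K}.$$

In all other cases, let $p=\lfloor d/2\rfloor-\lceil k/2\rceil+1$. Then $p\ge\max\{1,(K-k-1)/2\}\ge(K-k)/3$. Take $w_j=\psi(x_{j-1})$, where

$$\psi(x)=\Pr\big[\mathrm{Bin}(\lfloor d/2\rfloor,x^2)\ge\lceil k/2\rceil\big].$$

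This polynomial has degree at most $d$, takes values in $[0,1]$, and is divisible by $x^k$. So (C1)–(C3) hold.

Markov's inequality for the number of failures gives $1-\psi(x)\le d(1-x)/p$ on $[0,1]$. Thus $\psi\ge1/2$ on $[1-p/(2d),1]$. Every term in (C4) is nonnegative. When $x_J=0$, there is a first $j$ with $x_j<1-p/(2d)$, and its term is at least $p/(4d)$.

In both cases, (C4) holds with $\Lambda=(K-k)/(12K)$ for every $B$. Lemma 3 gives $D^\star\ge B$ for every integer $B<(K-k)/(48K\epsilon)$. Together with $D^\star\ge1$, this proves the claim. $\blacksquare$

### C.3 A Chain for Small Critic Rank

**Lemma 5.** *There is an absolute constant $C_2$ with the following property. Let $X=\min\{K/k,1/\epsilon\}$, and let $1\le I\le\log_2A$ be an integer. If $X\ge C_2\log_2^3(2I)$, then $D^\star\gtrsim IX/\epsilon$.*

*Proof.* **Polynomials.** For an odd integer $u\ge1$, let

$$F_u(x)=\Big(\frac{\sin(u\arcsin x)}{ux}\Big)^2.$$

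This is an even polynomial of degree $2u-2$ with $F_u(0)=1$. On $[-1,1]$,

$$0\le F_u(x)\le\min\{1,(ux)^{-2}\},\qquad1-F_u(x)\le(ux)^2.$$

To see these bounds, put $x=\sin\varphi$. The quantity being squared is the average of $\cos2l\varphi$ over $|l|\le(u-1)/2$, and $1-\cos2l\varphi=2\sin^2l\varphi\le u^2x^2/2$.

Let $m$ be the largest odd integer at most $X/64$. Define

$$\Psi_u(x)=\Pr[\mathrm{Bin}(2k,F_u(x))\le k],\qquad S(z)=\frac{1-F_m(z)}{mz}.$$

The polynomial $\Psi_u$ has degree at most $4ku$. It is divisible by $(1-F_u)^k$, and hence by $x^{2k}$. Markov's inequality gives

$$1-\Psi_u(x)\le2/(ux)^2.\tag{9}$$

The polynomial $S$ has degree at most $2m$. On $[-1,1]$ it satisfies

$$|S(z)|\le1,\qquad zS(z)\ge0,\qquad zS(z)\ge\frac3{4m}\ \text{ if }|z|\ge\frac2m.\tag{10}$$

**Keys and targets.** Let $C_1=64\sum_{\ell\ge0}(\ell+1)^62^{-\ell}$, and let $p$ be the largest integer with $C_12^p\le Im^2/8$. We have $p\le\log_2I+2\log_2m$. So for $C_2$ large enough,

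$$p\ge0\qquad\text{and}\qquad m\ge24(p+1)^3.$$

Take $B=\lfloor1/(32m\epsilon)\rfloor\ge1/(64m\epsilon)$ blocks, each with $2^p$ consecutive keys. The *height* of a key is the exponent of the largest power of two dividing its position $1,\dots,2^p$ in the block. For a key $j$ of height $\ell$, set

$$y_j=\frac{8(\ell+1)^3}m\le\frac13,\qquad m_\ell=\text{the least odd integer}\ \ge\frac m{(\ell+1)^2}.$$

Note that $m_\ell\le\min\{m,\,2m/(\ell+1)^2\}$.

**Verifying (C3).** A block has at most $2^{p-\ell}$ keys of height $\ell$. Its targets therefore satisfy $\sum_jy_j^2\le C_12^p/m^2\le I/8$. Assign keys to one bit until their sum of squared targets exceeds $1/8$, and then move to the next bit. This uses at most $I$ bits, and each group $\mathcal J$ has $\sum_{j\in\mathcal J}y_j^2\le1/4$. The Riesz product

$$\phi(v)=\tfrac12\,\mathrm{Im}\prod_{j\in\mathcal J}\big(1+2\sqrt{-1}\,y_jv_j\big)$$

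satisfies $|\phi|\le e^{1/2}/2<1$ and $\mathbb E[\phi(v)v_j]=y_j$.

**The search.** A *test* of a key $j$ of height $\ell$ passes with probability $\Psi_{m_\ell}(x_j)$, independently of other tests. For block $b$, consider this procedure.

1. If $b>1$, test the last key of block $b-1$. Stop without output if it fails.
2. Test the last key of block $b$. Stop without output if it passes.
3. Start with the interval of positions $[0,2^p]$ and repeatedly test the midpoint. A pass makes it the left endpoint, and a failure makes it the right endpoint.
4. When the interval has length one, output its right endpoint.

Let $\Pi_j(x)$ be the probability that the procedure for block $\mathrm{blk}(j)$ outputs key $j$. Define

$$w_j(x)=\Pi_j(x)\,S\big((y_j-x_j)/2\big).$$

Steps 2 and 3 test at most one key of each height. Hence

$$\deg w_j\le4k\Big(m+\sum_{\ell\le p}m_\ell\Big)+2m\le20km\le K-1.$$

**Verifying (C1) and (C2).** Within a block, $\sum_j\Pi_j\le1$, and $|S|\le1$. This gives (C1).

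For $j\ge2$, key $j$ is output only if key $j-1$ passed a test. So $w_j=O(|x_{j-1}|^{2k})$, which gives (C2) when $j>t$. When $j\le t$, each variable $x_l$ with $l>t$ enters $w_j$ only through a polynomial $\Psi_u(x_l)=O(|x_l|^{2k})$. This gives (C2) in the remaining case.

**Verifying (C4).** By (10), every term $w_j(x)(y_j-x_j)$ is nonnegative. If $x_J=0$, the last key of block $B$ passes with probability zero. Let $b$ be the first block whose last key passes with probability at most $1/2$.

The procedure for block $b$ survives step 1 with probability at least $1/2$. Given this, it produces an output with probability at least $1/2$, and the output key has failed its test. By (9), the probability that steps 2 and 3 fail some key with $x_j>y_j/2$ is at most

$$\sum_{\ell\ge0}\frac8{64(\ell+1)^2}<\frac14.$$

So with probability at least $1/8$, the procedure outputs a key with $x_j\le y_j/2$. For such a key, $(y_j-x_j)/2\ge2/m$. By (10), property (C4) holds with

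$$\Lambda=\frac18\cdot2\cdot\frac3{4m}=\frac3{16m}>\frac1{8m}\ge4B\epsilon.$$

Lemma 3 now gives $D^\star\ge B2^p\gtrsim Im/\epsilon\gtrsim IX/\epsilon$. $\blacksquare$

### C.4 Completing the Proof

We always have $D^\star\ge1$. This proves the first lower bound of Theorem 2 when $k=K$ or $\epsilon>1/C_2$. Suppose then that $k<K$ and $\epsilon\le1/C_2$.

- If $K/k<C_2$, Lemma 4 gives $D^\star\gtrsim(K-k)/(k\epsilon)$.
- If $K/k\ge C_2$, Lemma 5 with $I=1$ gives $D^\star\gtrsim\min\{K/(k\epsilon),\epsilon^{-2}\}$.

Finally, suppose $\min\{K/k,1/\epsilon\}\ge C_0(\log\log4A)^3$ with $C_0$ large enough. Then Lemma 5 applies with $I=\lfloor\log_2A\rfloor$, and its bound matches (7). $\blacksquare$
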